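\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sensitivity Curves under Rank Stickiness:\\ Nearly Arbitrary Shapes and a Scalar Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bregman-Sinkhorn copula identifies the treatment effect distribution from the two marginals and a rank stickiness parameter $\rho$. Since $\rho$ is unknown, the analyst reports a curve. We ask which curves can occur on a compact interval of $\rho$ in $(0,1)$, when the marginals range over smooth positive densities on a cube of any size. For a scalar outcome, the probability of harm and the expected loss can approximate any nonnegative continuous function, up to a common and typically very small constant factor, even though every quantile treatment effect is positive. In general, therefore, the copulas are not ordered by concordance and the effect distributions are not ordered by convex order. The factor cannot be removed: for all compactly supported scalar marginals, the coupling is $3/4$-Lipschitz in total variation as a function of the log odds of $\rho$. With two or more outcomes this restriction disappears, and the probability of harm in the primary outcome can approximate any continuous function with values in $[0,1]$.
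\end{abstract}

{\small\textbf{\textit{Keywords---}} treatment effect distribution, sensitivity analysis, entropic optimal transport, concordance order, max-plus limit.}

\section{Introduction}

A sensitivity analysis is useful when its parameter can be read as the strength of an assumption. Suppose that a drug improves every quantile of a health score, and that a regulator wants to know how many patients it harms. If patients keep their ranks, the answer is none. One expects the number to grow steadily as rank preservation is relaxed, so that a drug judged safe under weak rank persistence is also safe under stronger persistence.

Some assumption on ranks is needed because the two potential outcomes are never observed together \citep{hsc1997}. One approach bounds the Treatment Effect Distribution (TED) over a class of joint laws \citep{fan2010,frandsen2021}. When the classes are nested, the bounds are automatically monotone, and each conclusion has a breakdown point \citep{masten2020}. \citet{liang2026} instead selects one joint law $\pi_\rho$ for each level of rank stickiness $\rho$. This law, the Bregman-Sinkhorn copula, is the entropic optimal transport coupling of the marginals. He proves identification and limit theorems at each fixed $\rho$ and proposes to vary $\rho$ as a sensitivity parameter. He describes the resulting TEDs, with supporting simulations, as interpolating between an overly dispersed law at $\rho\to0$ and an overly concentrated law at $\rho=1$. The variance of the TED is indeed nonincreasing in $\rho$.

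We show how little of this picture can be turned into a theorem under that paper's assumptions. Let $p(\rho)$ be the probability under $\pi_\rho$ that treatment lowers the primary outcome. Fix a compact interval $J\subset(0,1)$, and let the marginals range over smooth positive densities on a compact cube of any size. We prove three results.
\begin{enumerate}
\item[(i)] For a scalar outcome and any continuous $c\ge0$ on $J$, there are marginals with positive quantile treatment effects and a constant $\kappa>0$ such that $p/\kappa$ is uniformly close to $c$. The expected loss follows the same curve (Theorem~\ref{thm:scalar}).
\item[(ii)] For all compactly supported scalar marginals,
\[
\|\pi_\rho-\pi_{\rho'}\|_{\TV}\le \frac34\,\Bigl|\log\frac{\rho}{1-\rho}-\log\frac{\rho'}{1-\rho'}\Bigr| .
\]
Hence $\kappa$ must be small when $c$ is steep (Theorem~\ref{thm:speed}).
\item[(iii)] With two or more outcomes, $p$ itself can be made uniformly close to any continuous $c:J\to[0,1]$ (Theorem~\ref{thm:vector}).
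\end{enumerate}
For example, there is a two-outcome experiment in which $99\%$ of units benefit at $\rho=0.90$ and at $\rho=0.92$, while $99\%$ are harmed at $\rho=0.91$. Results (i) and (iii) are worst-case statements: the marginals depend on $J$ and $c$, and their densities are very uneven. They contradict no theorem of \citet{liang2026}. They show that any further control of the sensitivity curve needs further assumptions.

Several lines of earlier work are related. On finite supports, $\pi_\rho$ is the linear-by-linear association model of \citet{goodman1979}. Dependence notions built from different kinds of odds ratios are compared by \citet{douglas1990}, and we claim no priority for a single failure of monotonicity in a small table. The dependence of entropic transport on its regularization has been studied through asymptotics and derivatives of the optimal value \citep{cominetti1994,conforti2021}. Closest in spirit, \citet{gwozdz2026} constructs a cost for which the couplings do not converge as the regularization vanishes. Here the cost is quadratic, the regularization stays in a prescribed compact range, and an entire curve is prescribed. \citet{desantis2013} show that stochastic dominance need not imply that most units benefit; their examples choose the copula freely, whereas ours is determined by the marginals. Using a max-plus limit to make a regularization path wind is an idea we take from the work of \citet{allamigeon2018} on central paths.

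We use the following notation. The potential outcomes $Y_0\sim\mu$ and $Y_1\sim\nu$ take values in $\R^d$, and all marginals have compact support. The first coordinate is the primary outcome, and $\Delta$ is the first coordinate of $Y_1-Y_0$. When $d=1$, $F$ and $G$ are the distribution functions of $\mu$ and $\nu$. We write $x$ for a control outcome, $y$ for a treated outcome, $a_+=\max(a,0)$, and $\|\pi-\pi'\|_{\TV}=\sup_B|\pi(B)-\pi'(B)|$. The odds of $\rho$ are $\beta:=\rho/(1-\rho)$, the reciprocal of the regularization $\epsilon(\rho)$ in \citet{liang2026}. A function is \emph{additive} if it has the form $f(x)+g(y)$.

\section{Harm Curves and Optimal Transport}\label{sec:setup}

\subsection{The Bregman-Sinkhorn Path}

For $\rho\in[0,1)$, let $\pi_\rho=\pi^\beta$ be the unique minimizer of
\begin{equation}\label{eq:eot}
\frac{\beta}{2}\int\|x-y\|^2\dd\pi+\KL(\pi\mid\mu\otimes\nu)
\end{equation}
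over couplings of $\mu$ and $\nu$. Adding a bounded additive function to the cost does not change it. We use the following standard facts \citep{nutz2021}. The minimizer has the form
\begin{equation}\label{eq:form}
\dd\pi^\beta=e^{\beta\langle x,y\rangle-\phi(x)-\psi(y)}\dd\mu\dd\nu ,
\end{equation}
and any coupling of this form with bounded $\phi,\psi$ is the minimizer. The potentials can be chosen to satisfy, at every point, the Sinkhorn equations
\begin{equation}\label{eq:sinkhorn}
e^{\phi(x)}=\int e^{\beta\langle x,y\rangle-\psi(y)}\dd\nu(y),\qquad
e^{\psi(y)}=\int e^{\beta\langle x,y\rangle-\phi(x)}\dd\mu(x).
\end{equation}
In particular, they are $\beta r$-Lipschitz if the supports lie in the centered ball of radius $r$. For $d=1$, $\pi_1$ denotes the rank-preserving coupling.

\begin{definition}[Harm curves]
The probability of harm and the expected loss are
\[
p(\rho):=\pi_\rho(\Delta<0),\qquad \ell(\rho):=\E_{\pi_\rho}(-\Delta)_+ .
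\]
\end{definition}

\begin{definition}[Regular marginals]
A pair $(\mu,\nu)$ is \emph{regular} if both measures have smooth, strictly positive densities on a common compact cube. A scalar pair has \emph{positive quantile effects} if $G^{-1}(u)>F^{-1}(u)$ for every $u\in(0,1)$.
\end{definition}

Regular pairs satisfy Assumption~1 of \citet{liang2026}. Positive quantile effects imply $p(1)=\ell(1)=0$.

\subsection{A Max-Plus Limit}

When the marginal weights are of different exponential orders, the integrals in \eqref{eq:sinkhorn} become maxima. For matrices, the limiting problem is scaling to prescribed row and column maxima \citep{rothblum1994}. We need a criterion under which a solution of that problem describes the coupling.

Let $\lambda_0,\lambda_1$ be finite measures with compact supports $\cX,\cY\subset\R$. Let $u:\cX\to\R$ and $v:\cY\to\R$ be continuous, with the same maximum $M$. For $T>0$, define probability measures $\mu_T\propto e^{Tu}\lambda_0$ and $\nu_T\propto e^{Tv}\lambda_1$. Let $\pi_T^\beta$ be their coupling of the form \eqref{eq:form}, with $T\beta$ in place of $\beta$.

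\begin{proposition}[Max-plus limit]\label{prop:maxplus}
Suppose that $E(x,y)=A(x)+B(y)+\beta xy$, with $A,B$ continuous, satisfies
\begin{equation}\label{eq:maxplus}
\max_{y\in\cY}E(x,y)=u(x)\quad(x\in\cX),\qquad \max_{x\in\cX}E(x,y)=v(y)\quad(y\in\cY).
\end{equation}
Suppose also that exactly one pair is \emph{tight}, meaning that $E(x,y)=u(x)=v(y)$. If $T\to\infty$ and $\beta_T\to\beta$, then for every nonempty relatively open $O\subset\cX\times\cY$,
\[
T^{-1}\log\pi_T^{\beta_T}(O)\to\sup_OE-M .
\]
\end{proposition}

A three-point example shows the mechanism. Let $\cX=\cY=\{0,1,3\}$ and $u=v=(-13,-9,0)$. For $5/3<\beta<9/4$, the proposition applies to
\[
E(x,y)=a(x)+a(y)-\tfrac{\beta}{2}(x-y)^2,\qquad (a(0),a(1),a(3))=(-4-\tfrac32\beta,\ 2\beta-9,\ 0).
\]
The probability that both outcomes are lowest is $\exp\{-T(8+3\beta+o(1))\}$, which falls as stickiness rises. As $\beta$ grows, the middle point is held less strongly by the top point and draws more mass from the bottom point.

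\section{Scalar Outcomes}\label{sec:scalar}

\subsection{A Localized Harm Curve}

The example above works only in a narrow range of $\beta$. Our main construction keeps harm relatively negligible over an arbitrarily long range and then produces one sharp peak.

\begin{proposition}[Localized harm]\label{prop:bump}
Let $R\ge2$, $\gamma>0$ and $C\ge2$. There are compactly supported scalar marginals and a number $\bar x\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] $\mu$ is supported in $\{-1\}\cup[1,\bar x]$, $\nu$ is supported in $\{0\}\cup[C\bar x,\infty)$, and $\nu\{0\}\le\mu\{-1\}$.
\item[(ii)] The function $b(\beta):=\pi^\beta(Y_0\ge1,\,Y_1=0)$ is positive. The measure $b(\beta)\dd\beta/\beta$ on $[1/R,R]$ has at least a fraction $1-\gamma$ of its mass in $\{|\log\beta|\le\gamma\}$.
\item[(iii)] $b(\beta)\le\E_{\pi^\beta}(Y_0-Y_1)_+\le(1+\gamma)b(\beta)$ for all $\beta\in[1/R,R]$.
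\end{enumerate}
\end{proposition}

The proof, given in the appendix, applies Proposition~\ref{prop:maxplus} with weights that begin as $u(x)=x$ and $v(y)=y^3$. With $s=1/\beta$, it rests on the identity
\begin{equation}\label{eq:P}
P(y+s)-P(y)=y^3,\qquad P(y):=\frac{y^2(y-s)^2}{4s}.
\end{equation}
This identity solves \eqref{eq:maxplus} for all $\beta$ at once and matches the lightest control units with the treated outcome $y=1/\beta$. How sharply those units are sorted depends on $\beta y$, so the movement of their partner cancels the change in stickiness. An extra treated atom near zero becomes their partner at $\beta=1$. At that moment their sorting weakens and harm rises.

\subsection{Universality up to a Constant Factor}

\begin{theorem}[Scalar harm curves]\label{thm:scalar}
Let $J\subset(0,1)$ be a compact interval, $c:J\to[0,\infty)$ continuous, and $\delta>0$. There are regular scalar marginals with positive quantile effects, and a constant $\kappa>0$, such that
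\[
\sup_{\rho\in J}\Bigl|\frac{p(\rho)}{\kappa}-c(\rho)\Bigr|\le\delta,\qquad
\sup_{\rho\in J}\Bigl|\frac{\ell(\rho)}{\kappa}-c(\rho)\Bigr|\le\delta .
\]
\end{theorem}

\begin{proof}
We may assume $c>0$. Regard $c$ as a function of $\beta\in[\beta_-,\beta_+]$, and extend it to a positive continuous function on $I=[\beta_-/2,2\beta_+]$. Apply Proposition~\ref{prop:bump} with $R=2\beta_+/\beta_-$, $C=2\max(1,2\beta_+)$ and $\gamma<\log2$. Put $Z=\int_{1/R}^Rb(z)\dd z/z$.

For $\beta\in[\beta_-,\beta_+]$, the ratios $\beta/t$ with $t\in I$ lie in $[1/R,R]$ and cover $[1/2,2]$. By (ii) and the uniform continuity of $c$,
\[
\frac1Z\int_Ic(t)\,b(\beta/t)\,\frac{\dd t}{t}\to c(\beta)
\]
uniformly as $\gamma\to0$. The function $b$ is continuous by Lemma~\ref{lem:smooth}, so we can replace the integral by a Riemann sum. Thus, for small $\gamma$, there are finitely many $t_k\in I$ and $q_k>0$ such that both
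\[
\sum_kq_k\,b(\beta/t_k)\qquad\text{and}\qquad(1+\gamma)\sum_kq_k\,b(\beta/t_k)
\]
are within $\delta/2$ of $c(\beta)$ on $[\beta_-,\beta_+]$.

Let the $k$th block be the pair of laws of $Y_0$ and $Y_1/t_k$. By \eqref{eq:form}, its coupling at $\beta$ is the image of the original coupling at $\beta/t_k$. Its nonzero treated outcomes are at least $2\bar x$. Hence its probability of harm is $b(\beta/t_k)$, and by (iii) its expected loss is between one and $1+\gamma$ times that value. By (i), it satisfies $G\le F$ and its two supports are disjoint.

Set $\kappa=1/\sum_kq_k$. Translate both marginals of the $k$th block by $k\Lambda$, and mix the blocks with weights $\kappa q_k$. By Lemma~\ref{lem:blocks}, the coupling of the mixture differs from the mixture of the couplings by $O(e^{-c_0\Lambda^2})$ in total variation, while $|\Delta|=O(\Lambda)$. For large $\Lambda$, both $p/\kappa$ and $\ell/\kappa$ are therefore within $3\delta/4$ of $c$.

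The mixture still satisfies $G\le F$ and has disjoint supports, so $\{\Delta=0\}$ is null. Lemma~\ref{lem:smooth} now gives regular marginals with positive quantile effects whose curves $p$ and $\ell$ are, uniformly on $J$, as close as we wish to those of the mixture.
\end{proof}

\subsection{A Speed Limit}

The constant $\kappa$ in this construction is very small. The next result shows that some such constant is unavoidable.

\begin{theorem}[Scalar speed limit]\label{thm:speed}
For all compactly supported marginals on $\R$ and all $\beta,\beta'>0$,
\[
\|\pi^\beta-\pi^{\beta'}\|_{\TV}\le\tfrac34\,|\log\beta-\log\beta'| .
\]
\end{theorem}

The proof bounds the Fisher information of the path by the classical tail inequality for likelihood ratios in a one-parameter family. It is analogous to the varentropy bound for log-concave densities \citep{fradelizi2016}.

\begin{proof}
By Lemma~\ref{lem:smooth} and the weak lower semicontinuity of total variation, we may assume that the supports are finite. Then $\pi=\pi^\beta$ is an interior minimizer of \eqref{eq:eot} with a positive definite Hessian, so it is smooth in $\beta$.

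Let $r=\beta\,\partial_\beta\log\pi^\beta$. By \eqref{eq:form}, $r-\beta xy$ is additive. Since the marginals do not depend on $\beta$, $r$ is orthogonal in $L^2(\pi)$ to every additive function. Hence $r$ has the smallest norm among all functions that differ from $\beta xy$ by an additive function. One such function is $1-D$, where
\[
D(x,y):=\log\max_{x'}\pi(y\mid x')-\log\pi(y\mid x)\ge0 .
\]

If $x'\ge x$, the ratio $\pi(y\mid x')/\pi(y\mid x)$ is nondecreasing in $y$, and so
\[
1\ge\pi(Y_1\ge y\mid x')\ge\frac{\pi(y\mid x')}{\pi(y\mid x)}\,\pi(Y_1\ge y\mid x).
\]
For $x'\le x$, the same holds with lower tails. Thus
\[
e^{-D(x,y)}\ge\min\{\pi(Y_1\ge y\mid x),\ \pi(Y_1\le y\mid x)\}.
\]
Each of these two tail probabilities, evaluated at $(Y_0,Y_1)$, is at most $e^{-t}$ with probability at most $e^{-t}$. Therefore $\pi(D>t)\le2e^{-t}$, and
\[
\E r^2\le\E(D-1)^2\le1+\int_2^\infty2(t-1)\cdot2e^{-t}\dd t=1+8e^{-2}<\tfrac94 .
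\]
The speed of the path in total variation, with respect to $\log\beta$, is $\frac12\E|r|\le\frac34$.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:scalar}, it follows that $\kappa\,(|c(\rho)-c(\rho')|-2\delta)\le\frac34|\log(\beta/\beta')|$ for all $\rho,\rho'\in J$. We do not claim that $3/4$ is optimal, but it cannot be replaced by $1/5$. If both marginals are uniform on $\{0,1\}$, then $\pi^\beta(Y_0\ne Y_1)=(1+e^{\beta/2})^{-1}$, whose derivative in $\log\beta$ exceeds $0.22$ in absolute value at $\beta=3$.
\end{remark}

\section{Vector Outcomes}\label{sec:vector}

The identification theorem of \citet{liang2026} holds in every dimension. A single secondary outcome is enough to remove both the factor $\kappa$ and the speed limit.

\begin{theorem}[Vector harm curves]\label{thm:vector}
Let $d\ge2$, let $J\subset(0,1)$ be a compact interval, let $c:J\to[0,1]$ be continuous, and let $\delta\in(0,1)$. There are regular marginals on $\R^d$ such that, for every $\rho\in J$,
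\[
\pi_\rho(|\Delta+1|<\delta)\ge c(\rho)-\delta,\qquad
\pi_\rho(|\Delta-1|<\delta)\ge1-c(\rho)-\delta .
\]
In particular, $\sup_J|p-c|\le\delta$. Moreover, the laws of the primary outcome in the two arms are within $\delta$ in total variation.
\end{theorem}

Control and treated atoms alternate around a long loop, and each control atom divides its mass between its two neighbors. One neighbor represents harm and the other benefit. The marginal constraints force the same division all around the loop, so a few switches can steer nearly the whole population.

\begin{proof}
It suffices to construct atomic marginals for $d=2$; further coordinates are set to zero before smoothing. By piecewise linear approximation, there are $\beta_k>0$ and $w_k\ne0$ such that
\[
S(\beta):=\sum_{k=1}^Kw_k(\beta-\beta_k)_+\qquad\text{satisfies}\qquad\Bigl|\frac{e^{S(\beta)}}{1+e^{S(\beta)}}-c(\rho)\Bigr|\le\frac\delta4\quad(\rho\in J).
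\]
Two knots below the range of $\beta$ supply any required affine part. Let $q$ be a large odd integer, and put $g_k=2q|w_k|$ and $N_k=\lceil e^{g_k\beta_k}\rceil$.

\emph{Step 1: the graph.} Take the lattice points on the boundary of $[0,8K]\times[0,2q]$, and orient this loop counterclockwise. Let $a_k=8k-7$ if $w_k>0$, and $a_k=8k-6$ otherwise. For each $k$, add a bypass of nine unit edges through
\[
(a_k,0),\quad(a_k,-2),\quad(a_k+5,-2),\quad(a_k+5,0).
\]
The result is an induced subgraph of $\mathbb Z^2$. Vertices with even coordinate sum are control atoms, and the others are treated atoms. Each arm has $n=2q+12K$ vertices. We give each vertex mass one and divide by $n$ at the end.

Call an edge of the loop \emph{forward} if it leads from a control to a treated vertex, and \emph{backward} otherwise. Consider a coupling supported on edges. The edge masses at each vertex sum to one, and both routes from $(a_k,0)$ to $(a_k+5,0)$ have odd length. Hence, outside the bypassed segments, all backward edges carry a common mass $\theta\in[0,1]$ and all forward edges carry $1-\theta$. The odd-numbered edges of bypass $k$ carry a common mass $f_k$, where
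\begin{equation}\label{eq:range}
f_k\in[0,\theta]\ \text{ if }w_k>0,\qquad f_k\in[0,1-\theta]\ \text{ if }w_k<0 .
\end{equation}
Every such choice of $\theta$ and the $f_k$ determines a coupling.

\emph{Step 2: the switches.} Let $\Lambda$ be large. Edges $4,5,6$ of bypass $k$ form a straight path from a control vertex $x^\circ$ to a treated vertex $y^\circ=x^\circ+3\mathbf e$, where $\mathbf e=(\pm1,0)$. Let $\mathbf e'=(0,1)$. Replace each of the two interior vertices of this path by $N_k$ atoms of mass $1/N_k$:
\[
x_i=x^\circ+2\Bigl(1-\frac{g_k}{4\Lambda^2}\Bigr)(\mathbf e\cosh\tau_i+\mathbf e'\sinh\tau_i),\qquad
y_i=y^\circ+2(-\mathbf e\cosh\tau_i+\mathbf e'\sinh\tau_i).
\]
Here the $\tau_i$ are distinct, lie in a sufficiently small fixed neighborhood of zero, and do not depend on $\Lambda$.

We will dilate all points by $\Lambda$. In the undilated coordinates, the cost is then $\mathsf c(x,y)=\Lambda^2(\|x-y\|^2-1)/2$ up to a constant. Subtract $\mathsf c(x_i,y^\circ)$ from the row of $x_i$ and $\mathsf c(x^\circ,y_j)$ from the column of $y_j$. The resulting cost vanishes on the pairs $(x_i,y^\circ)$ and $(x^\circ,y_j)$, and on all unchanged edges. On $(x_i,y_j)$ it equals
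\[
-\Lambda^2\langle x_i-x^\circ,\,y_j-y^\circ\rangle-4\Lambda^2=(4\Lambda^2-g_k)\cosh(\tau_i-\tau_j)-4\Lambda^2 .
\]
This is $-g_k$ if $i=j$, and it tends to infinity with $\Lambda$ otherwise. The cost of every remaining pair also tends to infinity, because nonadjacent lattice points of opposite parity have squared distance at least $5$. The path has thus become $N_k$ parallel paths $x^\circ,y_i,x_i,y^\circ$, whose middle edges carry total mass $f_k$.

\emph{Step 3: the effects.} Number the vertices of each vertical side of the rectangle $j=0,\dots,2q$ in the direction of travel. After the dilation, add $j\bmod q$ to the first coordinate of vertex $j$. The corners do not move. The first coordinate now increases by one along every edge of the side, except on two edges where it drops by $q-1$. Since $q$ is odd, one of these is forward and one is backward.

The displacement is orthogonal to the edges, so it adds to their costs amounts that do not depend on $\Lambda$. The forward and backward totals are equal, so the added cost does not depend on $\theta$ either. Costs that tended to infinity still do. Apart from the exceptional edges, $\Delta=-1$ on the backward edges of these two sides and $\Delta=1$ on their forward edges. After normalization, these edges carry total masses
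\begin{equation}\label{eq:masses}
\frac{2(q-1)}{n}\,\theta\qquad\text{and}\qquad\frac{2(q-1)}{n}\,(1-\theta).
\end{equation}
Among $j=0,\dots,2q-1$, each residue modulo $q$ occurs once in each arm. The two primary marginals therefore differ by at most $12K/n$ in total variation.

\emph{Step 4: the optimum.} Let $\Lambda\to\infty$. The set of couplings is a fixed polytope. By compactness and strict convexity, the minimizer of \eqref{eq:eot} converges, uniformly on $J$, to the minimizer among couplings supported on the edges of the split graph. This limit maximizes the entropy $-\sum\pi\log\pi$ minus $\beta$ times the cost.

Given $f_k$, entropy is maximized by treating the $N_k$ parallel paths equally. Their three layers carry total masses $1-f_k$, $f_k$ and $1-f_k$, and so contribute $(2-f_k)\log N_k+O(1)$. The two vertical sides contribute $2qH(\theta)$, where $H$ is the binary entropy. The other edges contribute $O(K)$. Up to terms free of $\theta$ and the $f_k$, the objective divided by $2q$ is therefore
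\[
H(\theta)+\sum_kf_k|w_k|(\beta-\beta_k)+O(K/q).
\]
Maximizing over \eqref{eq:range} gives $H(\theta)+\theta S(\beta)+O(K/q)$, again up to a term free of $\theta$. Since $H''\le-4$, the maximizer satisfies
\[
\theta=\frac{e^{S(\beta)}}{1+e^{S(\beta)}}+O\bigl(\sqrt{K/q}\bigr)
\]
uniformly in $\beta$. By \eqref{eq:masses}, taking first $q$ and then $\Lambda$ large gives all the claimed bounds with errors at most $\delta/2$.

Finally, smooth the marginals as in Lemma~\ref{lem:smooth}. The two events in the theorem are open, so their lower bounds persist with an arbitrarily small loss, uniformly on $J$. The distance between the primary marginals grows by at most the smoothing parameter.
\end{proof}

\section{Application to Causal Inference}\label{sec:application}

We draw consequences for the ordering of TEDs and for the reporting of a sensitivity analysis.

\subsection{Treatment Effect Distribution}

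Let $d=1$. Comparing \eqref{eq:eot} at two values of $\beta$ shows that $\E\Delta^2$ is nonincreasing in $\rho$, and $\E\Delta$ is fixed by the marginals. Two strengthenings are natural. The TEDs might decrease in \emph{convex order}, meaning that $\E k(\Delta)$ is nonincreasing for every convex $k$. The couplings might increase in \emph{concordance}, meaning that their joint distribution functions are pointwise nondecreasing. The second property implies the first \citep{tchen1980}. Both fail, any number of times and by any factor.

\begin{corollary}[Arbitrary reversals]\label{cor:reversals}
Let $0<\rho_1<\dots<\rho_N<1$, $A\subset\{1,\dots,N\}$ and $C>1$. There are regular scalar marginals with positive quantile effects such that
\[
p(\rho_i)>C\,p(\rho_j)\quad\text{and}\quad\ell(\rho_i)>C\,\ell(\rho_j)\qquad\text{for all }i\in A,\ j\notin A .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:scalar} with $c(\rho_i)=\mathbf 1\{i\in A\}$ and $\delta<1/(1+C)$.
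\end{proof}

These reversals concern rare harm. A scalar harm curve can also leave the range of its two endpoints by a visible amount.

\begin{proposition}[Majority harm]\label{prop:majority}
For every compact interval $J\subset(0,1)$, there are regular scalar marginals with positive quantile effects such that $p(0)<0.49$ and $p(1)=0$, but $p(\rho)>0.53$ for all $\rho\in J$.
\end{proposition}

\subsection{Breakdown Points and Grids}

By Corollary~\ref{cor:reversals}, the set of $\rho$ at which harm is below a given tolerance can have arbitrarily many connected components. A conclusion reached at one level of stickiness need not hold at a higher level. In general, the analysis cannot be summarized by a single breakdown value of $\rho$.

For a scalar outcome, Theorem~\ref{thm:speed} supplies a substitute. Take a grid of spacing $h$ in $\log\beta$. Every TED within the range of the grid is within $3h/8$ in total variation of the TED at the nearest grid point. This holds for all compactly supported marginals, including empirical ones. By Theorem~\ref{thm:scalar}, no fixed finite grid gives a comparable guarantee in relative terms. By Theorem~\ref{thm:vector}, with two outcomes it gives none in absolute terms either: harm can be below $1\%$ at every grid point and above $99\%$ somewhere between each pair of neighbors.

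\appendix

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:setup}}

\begin{proof}[Proof of Proposition~\ref{prop:maxplus}]
Write the potentials of $\pi_T^{\beta_T}$ as $T\phi_T$ and $T\psi_T$, normalized so that $\phi_T$ vanishes at a fixed point. By \eqref{eq:sinkhorn}, $\phi_T$ and $\psi_T$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which they converge uniformly to $\phi,\psi$, and put
\[
E'(x,y)=\beta xy+u(x)+v(y)-M-\phi(x)-\psi(y).
\]
By Laplace's principle, the density of $\pi_T^{\beta_T}$ with respect to $\lambda_0\otimes\lambda_1$ is $\exp\{T(E'-M+o(1))\}$ uniformly, and \eqref{eq:sinkhorn} implies that $E'$ satisfies \eqref{eq:maxplus}. It suffices to show that $E'=E$.

Write $E'(x,y)-E(x,y)=f(x)-g(y)$ with $f,g$ continuous. Let $m=\max(\max f,\max g)$, and let $Z$ be the compact subset of the disjoint union $\cX\sqcup\cY$ on which $m$ is attained.

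If $x\in Z$, choose $y$ with $E(x,y)=u(x)$. Then $0\ge E'(x,y)-E(x,y)=m-g(y)$, so $y\in Z$. If $y\in Z$, choose $x$ with $E'(x,y)=v(y)$. Then
\[
v(y)=E(x,y)+f(x)-m\le E(x,y)\le v(y),
\]
so $x\in Z$ and $E(x,y)=v(y)$.

Thus every point of $Z$ has a partner in $Z$ at which $E$ equals the weight, $u$ or $v$, of that point. By \eqref{eq:maxplus}, the partner's weight is at least as large. A point of $Z$ of maximal weight and its partner therefore form the tight pair $(x^*,y^*)$, and $f(x^*)=g(y^*)=m$.

Interchanging the roles of $\cX$ and $\cY$ shows that $f(x^*)$ also equals $\min(\min f,\min g)$. Hence $f$ and $g$ are the same constant, and $E'=E$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:scalar}}

\begin{proof}[Proof of Proposition~\ref{prop:bump}]
Throughout, $s=1/\beta\in[1/R,R]$. Choose $\alpha\in(0,1/10]$ so that $|\log s|\le\gamma$ on $[1-2\alpha,1+\alpha]$. Set
\[
\eta=\frac1{8R^3},\qquad x_0=2R\eta^2=\frac{\eta}{4R^2},\qquad y_0=\frac1{2R},\qquad w=\frac{\eta^2(1+\eta)^2}{4}.
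\]
Then $\eta<y_0<s$ and $0<w<\eta^2<x_0$. We will choose $\xi>0$ small in terms of $R$ and $\alpha$, then $L$ large, and finally $T$ large. Let $v_L$, $M$ and $Q$ be as in Lemma~\ref{lem:difference}. In Steps 1--3, $o(1)$ refers to $L\to\infty$ and is uniform in $s$.

Define
\[
\cX=\{-\xi,0\}\cup[x_0,M],\qquad\cY=\{-\tfrac12,\eta\}\cup[y_0,3L].
\]
Let $\lambda_0,\lambda_1$ be Lebesgue measure on the intervals plus unit masses at the isolated points. Take $u(x)=x_+$, and take $v=v_L$ on $[y_0,3L]$, $v(\eta)=w$ and $v(-\frac12)=-1$. None of these objects depends on $\beta$.

\emph{Step 1: solving \eqref{eq:maxplus} on the intervals.} For $x\in[x_0,M]$ and $y\in[y_0,3L]$, put
\[
A(x)=x-\max_{z\ge y_0}\{\beta xz-Q(z)\},\qquad B(y)=-Q(y).
\]
Taking $z=s$ shows that $A(x)\le0$.

Since $Q(s)=P(s)=0$, $P\ge0$ and $Q'-P'=o(1)$ on $[0,s]$, we have $Q(z)\ge-o(1)(s-z)$ for $z<s$. For large $L$, every $z<s$ is therefore worse than $z=s$ in the maximum. On $[s,\infty)$, $Q$ is convex, with $Q'(s)=o(1)<\beta x_0$ and $Q'=\beta M$ on $[3L,\infty)$. The maximizers are thus exactly the points $z\ge s$ with $Q'(z)=\beta x$, and one of them lies in $[s,3L]$. It follows that $\max_{y\in[y_0,3L]}E(x,y)=u(x)$.

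Now let $y\in\{\eta\}\cup[y_0,3L]$. Taking $z=y+s$ in the definition of $A$ gives
\begin{equation}\label{eq:fenchel}
A(x)+\beta xy\le Q(y+s),\quad\text{with equality if and only if }\beta x=Q'(y+s).
\end{equation}
Equality is attained in $[x_0,M]$, because $\beta M\ge Q'(y+s)\ge Q'(\eta+s)=P'(\eta+s)+o(1)$ and
\[
P'(\eta+s)=\beta\eta(\eta+s)(\eta+s/2)\ge2\beta x_0 .
\]
For $y\in[y_0,3L]$ we obtain $\max_{x\in[x_0,M]}E(x,y)=Q(y+s)-Q(y)=v(y)$.

A tight pair in the two intervals satisfies $Q'(y)=\beta x=Q'(y+s)$, and hence $v_L'(y)=0$. So $(M,3L)$ is the only one.

\emph{Step 2: adding the isolated points.} We add them in decreasing order of weight. Let $\cY'=\{\eta\}\cup[y_0,3L]$, and define
\begin{align*}
B(\eta)&=w-Q(\eta+s),\\
A(x)&=-\vartheta(x),\qquad\vartheta(x):=\max_{y\in\cY'}\{\beta xy+B(y)\},\qquad x\in\{-\xi,0\},\\
B(-\tfrac12)&=-1-\max_{x\in\cX}a(x),\qquad a(x):=A(x)-\beta x/2 .
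\end{align*}
Each new row or column has the required maximum; for $y=\eta$ this follows from \eqref{eq:fenchel}. Its entries are at most its own weight, which is strictly smaller than the weights of all earlier points on the other side. The earlier maxima are therefore unchanged, and no tight pair is created. Proposition~\ref{prop:maxplus} applies for every $\beta\in[1/R,R]$.

\emph{Step 3: the column $y=-\frac12$.} By Lemma~\ref{lem:difference} and \eqref{eq:P},
\begin{equation}\label{eq:B}
B(\eta)=\frac{\eta^2}{4}(1-s)\Bigl(1-\frac{\eta^2}{s}\Bigr)+o(1),\qquad B(s)=0,\qquad\max_{[y_0,3L]}B=o(1).
\end{equation}
The last relation uses $P\ge0$ and the fact that $Q$ increases beyond $s+\eta$. Since also $B(\eta)\le w+o(1)$, for large $L$ and all $x\in[x_0,M]$ we have
\begin{equation}\label{eq:gap}
a(0)=-\vartheta(0)\ge-\eta^2/2,\qquad a(x)\le-\beta x_0/2\le-\eta^2 .
\end{equation}
Write $a(0)-a(-\xi)=-\xi\,\sigma(s)$, where
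\[
\sigma(s):=\frac{\vartheta(0)-\vartheta(-\xi)}{\xi}+\frac\beta2 .
\]
We need three bounds on $\sigma$.
\begin{enumerate}
\item[(a)] Every $y\in\cY'$ is at least $\eta$, so $\sigma(s)\ge(\eta+\frac12)/s$ for all $s$.
\item[(b)] If $s\le1-\alpha$ and $L$ is large, then $\vartheta(0)=B(\eta)$ by \eqref{eq:B}. Also $\vartheta(-\xi)\ge B(\eta)-\beta\xi\eta$. Hence equality holds in (a).
\item[(c)] Suppose $s\ge1+\alpha$. By \eqref{eq:B} and the positivity of $P$ on $[y_0,0.9s]$, there is $c_1=c_1(R,\alpha)>0$ such that $B\le-c_1$ on $\cY'\cap(0,0.9s]$ for all large $L$. Fix $\xi<c_1$. Taking $y=s$ gives $\vartheta(-\xi)\ge-\xi$, so a maximizer $y^*$ for $\vartheta(-\xi)$ exceeds $0.9s$. Then $\vartheta(0)\ge B(y^*)=\vartheta(-\xi)+\beta\xi y^*$, and $\sigma(s)\ge0.9$.
\end{enumerate}
Since $(\eta+\frac12)/(1-2\alpha)<0.9$, these bounds give
\begin{equation}\label{eq:peak}
\sup_{s\in[1-3\alpha/2,\,1-\alpha]}\sigma(s)\le\frac{\eta+\frac12}{1-3\alpha/2}<\frac{\eta+\frac12}{1-2\alpha}\le\inf_{s\notin[1-2\alpha,\,1+\alpha]}\sigma(s).
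\end{equation}

\emph{Step 4: conclusion.} By (a) and \eqref{eq:gap}, the function $a$ is largest at $-\xi$, next largest at $0$, and smaller by at least a further $\eta^2/2$ on $[x_0,M]$. Proposition~\ref{prop:maxplus} gives
\[
T^{-1}\log\pi_T^\beta(x\ge0,\ y=-\tfrac12)\to-1-M-\xi\,\sigma(1/\beta).
\]
It also shows that, conditionally on this event, $x=0$ with probability tending to one. Both limits are uniform on $[1/R,R]$, because the proposition allows arbitrary convergent sequences $\beta_T$.

Finally, let $\mu$ and $\nu$ be the laws of $Y_0=1+2x/\xi$ under $\mu_T$ and of $Y_1=T\xi(y+\frac12)/2$ under $\nu_T$. The function $Y_0Y_1-Txy$ is additive, so $\pi^\beta$ is the image of $\pi_T^\beta$. The event above is $\{Y_0\ge1,Y_1=0\}$, and $\bar x=1+2M/\xi$ does not depend on $T$. For large $T$, (i) holds because $v(-\frac12)<u(-\xi)$ and the nonzero values of $Y_1$ grow with $T$. Property (ii) follows from \eqref{eq:peak}. Property (iii) follows from the conditional concentration at $Y_0=1$ and the bound $Y_0\le\bar x$.
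\end{proof}

\subsection{Proofs for Section~\ref{sec:application}}

\begin{proof}[Proof of Proposition~\ref{prop:majority}]
Let $h=L^{-2}$. Let $U_1,\dots,U_4$ be the uniform laws on $[0,h]$, $[h,2h]$, $[L,L+h]$ and $[L+h,L+2h]$, and set
\[
\mu=\tfrac25U_1+\tfrac15U_2+\tfrac25U_4,\qquad\nu=\tfrac25U_1+\tfrac15U_3+\tfrac25U_4 .
\]
Then $G\le F$, and the probability of harm under independence is $12/25$.

Let $i=\mathbf 1\{x\ge L\}$ and $j=\mathbf 1\{y\ge L\}$, so that $xy=L^2ij+O(1/L)$ on the supports. Let $\tilde\pi$ be the coupling of the form \eqref{eq:form} with $L^2ij$ in place of $xy$. The potentials cancel in the symmetrized divergence:
\[
\KL(\pi^\beta\mid\tilde\pi)+\KL(\tilde\pi\mid\pi^\beta)=\beta\int(xy-L^2ij)\dd(\pi^\beta-\tilde\pi)=O(1/L).
\]
By Pinsker's inequality, $\|\pi^\beta-\tilde\pi\|_{\TV}\to0$ as $L\to\infty$, uniformly on $J$.

Under $\tilde\pi$, the table of $(i,j)$ has odds ratio $e^{\beta L^2}$. Its cells $(0,0)$, $(0,1)$ and $(1,1)$ therefore have limiting masses $\frac25$, $\frac15$ and $\frac25$. Within each cell, $\tilde\pi$ is proportional to $\mu\otimes\nu$. In each diagonal cell the conditional probability of harm is $\frac13+\frac23\cdot\frac12=\frac23$. Hence $p\to8/15>0.53$ uniformly on $J$. The event $\{\Delta=0\}$ is null, so Lemma~\ref{lem:smooth} completes the proof.
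\end{proof}

\subsection{Proofs of Auxiliary Lemmas}

The first part of the next lemma is a standard stability property; see \citet{ghosal2022}.

\begin{lemma}[Continuity and smoothing]\label{lem:smooth}
For marginals on a fixed compact cube, $(\beta,\mu,\nu)\mapsto\pi^\beta$ is weakly continuous on $\beta\ge0$. Every compactly supported pair is the weak limit, as $\tau\to0$, of regular pairs $(\mu^\tau,\nu^\tau)$ on one cube. The total variation distance between their primary marginals exceeds that of the original pair by at most $\tau$. If $d=1$ and $G\le F$, they have positive quantile effects.
\end{lemma}

\begin{proof}
Along a convergent sequence of data, the normalized potentials are uniformly bounded and Lipschitz by \eqref{eq:sinkhorn}. Any subsequential uniform limit defines a coupling of the limiting marginals of the form \eqref{eq:form}, which must be the minimizer. This proves continuity.

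Choose a cube containing both supports in its interior, and smooth probability densities $k_\tau$ supported in the ball of radius $\tau$. Put
\[
\mu^\tau=(1-\tau)\,\mu*k_\tau+\tau\omega_0,\qquad\nu^\tau=(1-\tau)\,\nu*k_\tau+\tau\omega_1,
\]
where $\omega_0,\omega_1$ have smooth positive densities on the cube. Convolution does not increase total variation, and it preserves $G\le F$. For $d=1$, take the density of $\omega_0$ strictly decreasing and that of $\omega_1$ strictly increasing. Then the new distribution functions are strictly ordered in the interior of the interval, which gives positive quantile effects.
\end{proof}

\begin{lemma}[Distant blocks]\label{lem:blocks}
Let $(\mu_k,\nu_k)$ be finitely many compactly supported scalar pairs, and let $m_k>0$ sum to one. Translate the $k$th pair by $k\Lambda$, let $\pi_k^\beta$ be its coupling, and let $(\mu,\nu)$ be the mixture of the translated pairs with weights $m_k$. Uniformly for $\beta$ in a compact subset of $(0,\infty)$, and for some $c_0>0$,
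\[
\Bigl\|\pi^\beta-\sum_km_k\pi_k^\beta\Bigr\|_{\TV}=O(e^{-c_0\Lambda^2})\qquad(\Lambda\to\infty).
\]
\end{lemma}

\begin{proof}
The density of $\pi_k^\beta$ with respect to the product of its marginals is $\exp\{f_k(x)+g_k(y)-\beta(x-y)^2/2\}$. By translation invariance, $f_k$ and $g_k$ can be taken bounded uniformly in $\beta$ and $\Lambda$. Set $f=f_k-\log m_k$ and $g=g_k$ on block $k$, and let
\[
\dd\Gamma=e^{f(x)+g(y)-\beta(x-y)^2/2}\dd\mu\dd\nu .
\]
On the diagonal blocks, $\Gamma$ equals $\bar\pi:=\sum_km_k\pi_k^\beta$. Its remaining mass $z$ is exponentially small in $\Lambda^2$. On couplings, the objective \eqref{eq:eot} differs by a constant from $\KL(\,\cdot\mid\Gamma/(1+z))$. Hence
\[
\KL\bigl(\pi^\beta\mid\Gamma/(1+z)\bigr)\le\KL\bigl(\bar\pi\mid\Gamma/(1+z)\bigr)=\log(1+z),
\]
and Pinsker's inequality gives the claim.
\end{proof}

For the last lemma, fix a smooth $V:[0,\infty)\to\R$ that equals $t^3$ on $[0,1]$, has $V'>0$ on $(0,3)$, is concave on $[2,\infty)$, and is constant on $[3,\infty)$.

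\begin{lemma}[A difference equation]\label{lem:difference}
Let $s=1/\beta\in[1/R,R]$, $v_L(y)=L^3V(y/L)$ and $M=v_L(3L)$. For $y\ge0$, define
\[
Q(y)=\beta My+\sum_{k\ge0}\{v_L(ks)-v_L(y+ks)\}.
\]
Then $Q(y+s)-Q(y)=v_L(y)$, $Q(0)=Q(s)=0$, and $Q'=\beta M$ on $[3L,\infty)$. As $L\to\infty$, $Q$ converges to the polynomial $P$ of \eqref{eq:P} in $C^2$ on bounded intervals, uniformly in $s$. For all $L$ sufficiently large in terms of $R$, $Q$ is convex on $[s,\infty)$.
\end{lemma}

\begin{proof}
Only $O(L)$ terms of the sum are nonzero, and the first assertions follow by telescoping. All implied constants depend only on $R$ and $V$, and on the interval when one is specified.

Since $v_L^{(5)}=O(L^{-2})$, we have $Q^{(5)}=O(1/L)$ everywhere. On a bounded interval, $Q$ is therefore within $O(1/L)$ in $C^2$ of its Taylor polynomial $Q_4$ of degree four at zero. Hence $Q_4(y+s)-Q_4(y)=y^3+O(1/L)$ on $[0,1]$. The difference operator is a linear bijection from polynomials of degree at most four that vanish at zero onto polynomials of degree at most three. Its inverse is bounded uniformly in $s$. By \eqref{eq:P}, the coefficients of $Q_4-P$ are $O(1/L)$, which proves the convergence.

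For convexity, differentiate the difference equation to obtain $\int_y^{y+s}Q^{(j+1)}=v_L^{(j)}(y)$. We have $v_L'''=O(1)$ and $v_L''(y)=O(y)$. Taking $j=3,2,1$ in turn gives
\[
Q^{(4)}(y)=O(1),\qquad Q'''(y)=O(1+y),\qquad Q''(y)=\beta v_L'(y)+O(1+y).
\]
On $[0,2L]$, $v_L'(y)\ge c_2y^2$ for a constant $c_2>0$. Thus $Q''>0$ on $[\bar y,2L]$ for some $\bar y>R$ that does not depend on $L$. On $[s,\bar y]$, $Q''$ converges uniformly to
\[
P''(y)=\beta(3y^2-3sy+s^2/2)\ge s/2 .
\]
On $[2L,\infty)$, $Q''(y)=-\sum_kv_L''(y+ks)\ge0$ by concavity.
\end{proof}

\end{document}
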